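# Grounding Minor-Free Networks with No Loss in the Smallest Eigenvalue: A Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many nodes must be grounded for the smallest eigenvalue of the grounded Laplacian matrix to reach a prescribed value? We solve this problem up to a factor $1+\epsilon$ on weighted undirected networks that exclude a fixed minor, including all planar networks. We prove that local search with exchanges of $O((\epsilon^{-1}\log n)^5)$ nodes meets the threshold without any violation and uses at most $1+\epsilon$ times the minimum number of nodes. The running time is quasi-polynomial, and it is polynomial for bounded treewidth. On the same networks, one can therefore find at most $(1+\epsilon)k$ nodes whose eigenvalue is at least the optimum for $k$ nodes. Unless NP has quasi-polynomial algorithms, the extra nodes cannot be avoided and the scheme cannot extend to all networks. The proof rests on an exchange theorem: the difference between two feasible solutions splits into two comparable parts, each of which can be exchanged alone while creating few negative eigenvalues.**

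***Index Terms*—Grounded Laplacian, pinning control, approximation scheme, local search, planar graph, excluded minor, inertia.**

## I. Introduction

Let $L$ be the Laplacian matrix of a network, and let $\lambda(S)$ be the smallest eigenvalue left after deleting the rows and columns of a node set $S$. This number is the convergence rate of leader-follower consensus, and the standard criterion for pinning synchronization has the form $\lambda(S)\ge\theta$. A designer wants to meet this criterion with as few controlled nodes as possible.

Wang, Zhou, Zhang and Chen [1] studied the maximization of $\lambda(S)$ subject to $|S|\le k$. They proved NP-hardness, showed that $\lambda$ is not submodular, and proposed a fast heuristic without a guarantee. They also observed that optimal sets for consecutive budgets can be unrelated. This leaves open whether a nearly optimal set can be reached by small modifications, even on networks as structured as the power grids in their experiments.

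There are two obstacles. First, the constraint is global. When $k$ is much smaller than $\sqrt n$, even one separator of a planar network may be too expensive to ground. Second, the answer is discontinuous in $\theta$. A star needs one grounded node for $\theta=1$ and all of its leaves for $\theta$ slightly larger. Relaxing the threshold by a factor $1-\epsilon$ therefore changes the problem, and arbitrarily weak couplings between nearly critical parts of a network must be respected.

We overcome both obstacles on networks that exclude a fixed minor. The algorithm starts from any feasible set and makes improving exchanges of polylogarithmic size. Theorem 4.2 shows that it stops within a factor $1+\epsilon$ of the optimum. The threshold is met exactly, and nothing is assumed about degrees, edge weights or the size of $\theta$. The theorem holds for every symmetric matrix with nonpositive off-diagonal entries whose graph excludes the minor. It thus also covers reducing the adjacency spectral radius of such a network to a threshold by deleting nodes.

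Section V proves the exchange theorem. Section VI converts the few negative eigenvalues that an exchange creates into few additional grounded nodes. Section VII combines the two.

## II. Related Works

Bounds on $\lambda(S)$, and selection rules derived from them, appear in [2], [3]. Clark et al. [4] use a submodular surrogate for the threshold problem, with an instance-dependent guarantee. Patterson et al. [5] give exact algorithms for paths and rings. For the adjacency spectral radius, Saha et al. [6] obtain a polylogarithmic approximation that may exceed the threshold by a factor $1+\epsilon$. For the cut analogue of $\lambda(S)$, John et al. [7] obtain an $\tilde O(\log^{1.5}n)$ approximation. We know of no earlier approximation scheme for the eigenvalue problem on planar networks.

The analysis of local search through separators is due to Mustafa and Ray [8] and to Chan and Har-Peled [9]. It was applied to clustering in minor-free metrics in [10]. Those proofs use an exchange graph that captures every interaction that matters. Here the interactions are dense, so we separate them into a sparse part and a positive semidefinite part of small trace.

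Several tools are borrowed. Lemma 5.4 uses the sampling method of Clarkson and Shor [11]. Lemma 6.2 is a barrier argument in the spirit of restricted invertibility [12]. Lemma 6.5 follows the duality between spread metrics and crossing flows developed in [13], [14]. The subdivision argument in Lemma 3.3 is of the kind used in [15].

## III. Preliminary

### A. Notations and matrices

For a symmetric matrix $M$ indexed by $V$, with $|V|=n$, let $M[U]$ be the principal submatrix on $U$ and let $M(S)=M[V\setminus S]$. The number of negative eigenvalues of $M$ is $\nu(M)$. A set $S$ is *feasible* if $M(S)\succeq0$, and $\tau(M)$ is the least size of a feasible set. The set $V$ is always feasible.

A *Z-matrix* is a symmetric matrix with nonpositive off-diagonal entries. Its graph has an edge $uv$ whenever $M_{uv}<0$. We use the following standard facts [16].

- A positive definite Z-matrix has an entrywise nonnegative inverse. Hence eliminating a positive definite block of a Z-matrix does not increase any off-diagonal entry.
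- If the graph is connected, the smallest eigenvalue is simple and has a positive eigenvector.
- For a Z-matrix $N$, call $f$ *superharmonic* if $Nf\ge0$. Sums and pointwise minima of superharmonic vectors are superharmonic.

Eliminating a positive definite block preserves $\nu$. Deleting one row and column lowers $\nu$ by zero or one. If $\Omega\succ0$ and $E\succeq0$, then

$$\nu(\Omega-E)\le\operatorname{tr}(\Omega^{-1}E),\tag{1}$$

because the left side counts the eigenvalues of $\Omega^{-1/2}EΩ^{-1/2}$ that exceed 1.

Call $M$ *generic* if all its principal submatrices are nonsingular. For sufficiently small $t>0$, the matrix $M+tI$ is generic. It has the same graph and feasible sets as $M$, and the same value of $\nu$ on every principal submatrix. We may therefore assume in the analysis that $M$ is generic, so that $M(S)\succ0$ for feasible $S$.

### B. Graphs with an excluded minor

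Throughout, $C_r$ denotes a constant that depends only on $r$ and may change between statements. We use two published results.

*Theorem 3.1 (Lee [17]):* Let $H$ be the intersection graph of a family of connected node sets in a $K_r$-minor-free graph. One can delete at most $C_r\sqrt{|E(H)|}$ nodes of $H$ so that every remaining component has at most $\frac23|V(H)|$ nodes, provided $|V(H)|\ge2$.

*Theorem 3.2 (Abraham et al. [18]):* There is an absolute constant $C_0\ge1$ with the following property. Every $K_r$-minor-free graph with nonnegative edge lengths has, for each $\Delta>0$, a random partition into sets of diameter at most $\Delta$ in the shortest-path metric. For every node $v$ and every $\gamma>0$, the ball of radius $\gamma\Delta$ around $v$ leaves the part of $v$ with probability at most $C_0r\gamma$.

We also need a simple counting lemma.

*Lemma 3.3:* Let $G$ be $K_r$-minor-free and let $H$ be a simple graph. Suppose each node $i$ of $H$ is assigned a node $x_i$ of $G$, and each edge $ij$ is assigned a connected set containing $x_i$ and $x_j$. If edges with no common end receive disjoint sets, then $|E(H)|\le c_r|V(H)|$, where $c_r\ge1$ depends only on $r$.

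*Proof.* By Mader's theorem [19], for a suitable $c_r$ every graph with more edges contains a subdivision of $K_{r^2}$. It then contains a subdivision of $K_r$ in which every path has at least three edges.

For a branch node $i$, let $B_i$ be the union of the sets assigned to the edges of this subdivision at $i$. The $B_i$ are connected and pairwise disjoint. For the path from $i$ to $j$, take the union of the sets assigned to its edges other than the first and the last. This union is connected and meets $B_i$ and $B_j$. It avoids all other branch sets and all other such unions. Shortest paths from $B_i$ to $B_j$ inside these unions give a $K_r$ minor, a contradiction. □

## IV. Problem Formulation

### A. Problem statement

Let $L$ be the Laplacian matrix of an undirected graph with positive rational weights, and let $\lambda_k^*=\max_{|S|\le k}\lambda(S)$.

*Problem 1 (Threshold):* Given a rational $\theta$, find a smallest set $S$ with $\lambda(S)\ge\theta$.

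*Problem 2 (Budget):* Given $k$, find $S$ with $|S|\le k$ and $\lambda(S)=\lambda_k^*$.

Problem 2 is the problem of [1]. Problem 1 asks for a smallest feasible set of the Z-matrix $L-\theta I$. Other Z-matrices give other objectives. For example, if $\mathcal A$ is the adjacency matrix, then $\theta I-\mathcal A$ encodes the requirement that the remaining spectral radius be at most $\theta$.

### B. Hardness of the problems

The reduction in [1] also shows what can be hoped for.

*Proposition 4.1:* On planar cubic graphs, it is NP-hard to find $S$ with $|S|\le k$ and $\lambda(S)>\frac23\lambda_k^*$. On general cubic graphs, Problem 1 is NP-hard to approximate within some constant factor greater than 1.

*Proof.* Let $S\ne V$ be a node set of a cubic graph. If $S$ is a vertex cover, then $L(S)=3I$. Otherwise the indicator vector of an uncovered edge shows that $\lambda(S)\le2$. Vertex cover is NP-hard on planar cubic graphs [20] and APX-hard on cubic graphs [21]. □

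### C. A local search algorithm

**Algorithm 1: SWAP$(M,q)$**

**Input:** a rational Z-matrix $M$; an integer $q$
**Output:** a feasible set $S$

1. Initialize $S\leftarrow V$.
2. While there is a feasible $S'$ with $|S'|<|S|$ and $|S\triangle S'|\le q$, update $S\leftarrow S'$.
3. Return $S$.

There are at most $n$ updates, and positive semidefiniteness can be tested exactly in polynomial time. The running time is thus $n^{O(q)}$ times a polynomial in the input length. Our main result is the following.

*Theorem 4.2:* Let $M$ be an $n\times n$ Z-matrix whose graph is $K_r$-minor-free and has treewidth $\mathrm{tw}$. Put

$$\kappa=\min\{\log_2(2n),\ \mathrm{tw}+1\}.$$

If $0<\epsilon\le1$ and $q\ge C_r(\kappa/\epsilon)^5$, then SWAP$(M,q)$ returns a set $S$ with

$$M(S)\succeq0\qquad\text{and}\qquad|S|\le(1+\epsilon)\,\tau(M).$$

*Corollary 4.3:* Fix $r$ and $0<\epsilon<1$. On weighted $K_r$-minor-free graphs, the following tasks can be performed deterministically in time $n^{O(\log^5n)}$ times a polynomial in the input length. For bounded treewidth they take polynomial time.

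1. Given $\theta$, find $S$ with $\lambda(S)\ge\theta$ whose size is at most $1+\epsilon$ times the minimum.
2. Given $k$ with $(1+\epsilon)k<n$, find $S$ with $|S|\le(1+\epsilon)k$ and $\lambda(S)\ge\lambda_k^*$.
3. If the graph is connected and unweighted, given $1\le k<n$, find $S$ with $|S|\le k$ such that $\lambda(S)\ge(1-\epsilon)\lambda_k^*$ unless $k$ lies in an exceptional set $\mathcal K$. This set depends on the graph and satisfies $\sum_{k\in\mathcal K}1/k\le\epsilon\ln n$.

## V. Splitting an Exchange

*Theorem 5.1:* Let $M$ be a generic Z-matrix whose graph is $K_r$-minor-free. Let $A$ and $B$ be disjoint feasible sets, and put $T=A\cup B$ and $p=|T|$. There is a partition $T=P\cup Q$ with $|P|,|Q|\le\frac23p+C_rp^{4/5}$ such that

$$\nu\big(M(A\triangle P)\big)\le C_rp^{4/5},\qquad\nu\big(M(A\triangle Q)\big)\le C_rp^{4/5}.$$

The set $A\triangle P$ agrees with $B$ on $P$ and with $A$ on $Q$. The bound involves neither $n$ nor the entries of $M$.

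For $p<1024$ the claim is trivial with $C_r\ge4$. Otherwise put

$$\delta=p^{-1/5}\le\tfrac14,\qquad D=\lfloor4/\delta\rfloor,\qquad\eta=\delta^3,$$

so that $2D\eta\le\frac12$.

### A. Normalization

Call the nodes of $T$ *terminals*. Let $O=V\setminus T$ and $N=M[O]\succ0$, and let $W$ be the Schur complement of $M$ on $T$. Feasibility of $B$ and of $A$ gives $W[A]\succ0$ and $W[B]\succ0$. Multiplying a row of $M$ and the matching column by a positive number changes neither the graph nor the inertia of any principal submatrix.

*Lemma 5.2:* The terminals can be rescaled so that $(W[A]+\delta I)^{-1}$ and $(W[B]+\delta I)^{-1}$ have unit diagonal.

*Proof.* Maximize

$$\delta\sum_{t\in A}\ln y_t-\ln\det(W[A]+Y)$$

over positive diagonal matrices $Y=\operatorname{diag}(y)$. All principal minors of $W[A]$ are positive, so the determinant is at least a constant times $\prod_t\max(1,y_t)$. The objective therefore tends to $-\infty$ at the boundary, and a maximum exists. At the maximum, $y_t\,[(W[A]+Y)^{-1}]_{tt}=\delta$ for all $t$. Rescaling to make this inverse have unit diagonal turns $Y$ into $\delta I$. The same argument applies to $B$. □

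Let $C=(W[A]+\delta I)^{-1}$. Its entries are nonnegative and $\|C\|\le1/\delta$. For $s\in A$, put

$$\mathrm{near}(s)=\{t\in A:C_{st}>\tfrac12\}.$$

This set contains $s$. It has at most $D$ elements, since $\sum_tC_{st}^2\le1/\delta$.

The Schur complement of $W[A]+\delta I$ on $\{s,t\}$ has off-diagonal entry $-C_{st}/(1-C_{st}^2)$, and this entry is at most $W_{st}$. Hence

$$\sum_{s\in A}\ \sum_{t\in A\setminus\mathrm{near}(s)}(-W_{st})\le\frac43\,\mathbf 1^\top C\mathbf 1\le\frac{4|A|}{3\delta}.\tag{2}$$

The same holds for $B$. We have no such bound for the couplings between $A$ and $B$.

### B. Truncated potentials

For a terminal $t$, define vectors on $O$ by

$$(a_t)_z=-M_{zt}\ge0,\qquad\psi_t=N^{-1}a_t\ge0.$$

Then $\psi_t$ is superharmonic and $W_{st}=M_{st}-a_s^\top\psi_t$. In particular, $a_s^\top\psi_t\le-W_{st}$ for $s\ne t$.

At each node of $O$, discard the $D$ largest potentials from $A$ and add up the rest:

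$$w_A(z)=\min_{I\subseteq A,\ |I|\le D}\ \sum_{t\in A\setminus I}\psi_t(z).$$

Define $w_B$ likewise, and put

$$w=w_A+w_B,\qquad\phi_t=\min(\psi_t,\eta w),\qquad g_{st}=\phi_s^\top N\phi_t.$$

All these vectors are nonnegative and superharmonic. The matrix $g$ is positive semidefinite.

*Lemma 5.3:* $\operatorname{tr}g\le4\delta^2p$.

*Proof.* We have $w_A\le\sum_{s\in A}\psi_s$. For each $s\in A$ we also have $w_A\le\sum_{t\in A\setminus\mathrm{near}(s)}\psi_t$. Since $Nw_A\ge0$, these inequalities and (2) give

$$w_A^\top Nw_A\le\sum_{s\in A}\psi_s^\top Nw_A=\sum_{s\in A}a_s^\top w_A\le\frac{4|A|}{3\delta}.$$

Together with the same bound for $B$, this yields $w^\top Nw\le8p/(3\delta)$.

At any node, the at most $2D$ discarded terminals contribute at most $\eta w$ each to $\sum_t\phi_t$. The others contribute at most $w$ in total. Thus $\sum_t\phi_t\le\frac32w$. Using $N\phi_t\ge0$ and then $Nw\ge0$,

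$$\operatorname{tr}g\le\eta\sum_t\phi_t^\top Nw\le\tfrac32\eta\,w^\top Nw\le4\delta^2p.\qquad\square$$

### C. The contact graph

We need the following maximum principle.

(MP) *If $u$ is superharmonic, then $\{t\}\cup\{z\in O:\psi_t(z)>u(z)\}$ is connected.*

To see this, put $f=\psi_t-u$, and suppose that a component $K$ of $\{f>0\}$ contains no neighbor of $t$. Then $Nf\le0$ on $K$, and $f\le0$ at the neighbors of $K$ in $O\setminus K$. Hence $N[K]f_K\le0$. Since $f_K>0$, this contradicts $N[K]\succ0$.

By (MP), the region

$$R_t=\{t\}\cup\{z\in O:\psi_t(z)>\eta w(z)\}$$

is connected. Let $H$ be the graph on $T$ in which two terminals are adjacent if their regions intersect or are joined by an edge.

Let $F_t$ be the vector on $V$ equal to $1$ at $t$, to $0$ on $T\setminus\{t\}$, and to $\psi_t$ on $O$. Then $MF_t$ vanishes on $O$ and $F_s^\top MF_t=W_{st}$. Extending $\phi_t$ by zero to $T$, we get

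$$(F_s-\phi_s)^\top M(F_t-\phi_t)=W_{st}+g_{st}.$$

The vector $F_t-\phi_t$ is supported on $R_t$. Therefore

$$(W+g)_{st}=0\quad\text{if }s\ne t\text{ are not adjacent in }H.\tag{3}$$

*Lemma 5.4:* $|E(H)|\le12c_rp/\eta$.

*Proof.* Form $\Sigma\subseteq T$ by including each terminal independently with probability $\pi=\eta/6$. For distinct $s,t\in\Sigma$, put

$$u_{st}=\sum_{x\in\Sigma\setminus\{s,t\}}\psi_x,\qquad P_{st}=\{s,t\}\cup\{\psi_s>u_{st}\}\cup\{\psi_t>u_{st}\}.$$

Disjoint pairs give disjoint sets. Indeed, at a common node, a terminal from each pair would have a strictly larger potential than both terminals of the other pair.

For each edge $st$ of $H$, fix $z\in R_s$ and $z'\in R_t$ that are equal or adjacent. Call the edge *good* if $s,t\in\Sigma$ and both of the following hold:

- $z=s$ or $\psi_s(z)>u_{st}(z)$;
- $z'=t$ or $\psi_t(z')>u_{st}(z')$.

For a good edge, (MP) shows that $P_{st}$ is connected. By Lemma 3.3 there are at most $c_r|\Sigma|$ good edges.

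Condition on $s,t\in\Sigma$, and suppose $z\ne s$. Apart from at most $2D$ terminals, the potentials at $z$ sum to $w(z)<\psi_s(z)/\eta$. By a union bound and Markov's inequality, the first condition fails with probability at most

$$2D\pi+\pi/\eta\le\tfrac14.$$

The same bound holds for the second condition. Taking expectations gives $\frac12\pi^2|E(H)|\le c_r\pi p$. □

### D. Counting negative eigenvalues

*Proof of Theorem 5.1.* Subdivide every edge of the graph of $M$, and add to each region the midpoints of its incident edges. The subdivided graph is still $K_r$-minor-free, and $H$ is the intersection graph of the enlarged regions.

Theorem 3.1 and Lemma 5.4 give a separator $X\subseteq T$ with

$$|X|\le C_r\sqrt{p/\eta}=C_rp^{4/5}.$$

Group the components of $H-X$ into two sets $P_0,Q_0$, each of size at most $\frac23p$. Put $P=P_0\cup X$ and $Q=Q_0$.

Grounding $A\triangle P$ leaves the terminals $(A\cap P)\cup(B\cap Q)$. Put $U_1=A\cap P_0$, $U_2=B\cap Q_0$ and $U=U_1\cup U_2$. Then

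$$\nu\big(M(A\triangle P)\big)\le|X|+\nu(W[U]).$$

By (3), the matrix $(W+g)[U]$ is block diagonal with blocks $U_1,U_2$. Since $g\succeq0$, it follows that

$$W[U]\succeq\Omega-(\delta I+g[U]),\qquad\Omega=(W[U_1]+\delta I)\oplus(W[U_2]+\delta I).$$

We have $\Omega\succeq\delta I$. Passing to a principal submatrix of a positive definite matrix cannot increase the diagonal entries of the inverse. So Lemma 5.2 shows that $\Omega^{-1}$ has diagonal entries at most 1. By (1) and Lemma 5.3,

$$\nu(W[U])\le\delta p+\delta^{-1}\operatorname{tr}g\le5p^{4/5}.$$

The argument for $A\triangle Q$ is the same, with $P_0$ and $Q_0$ interchanged. □

## VI. Repairing a Nearly Feasible Set

This section supplies the second tool for the analysis.

*Proposition 6.1:* Let $M$ be a generic Z-matrix whose graph is $K_r$-minor-free, and let $\kappa$ be as in Theorem 4.2. Then $\tau(M)\le C_r\kappa\,\nu(M)$.

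### A. From diagonal gains to grounded nodes

*Lemma 6.2:* Let $M$ be symmetric and let $Y\ge0$ be diagonal with $M+Y\succ0$. Then $\tau(M)\le\operatorname{tr}\big(Y(M+Y)^{-1}\big)$.

*Proof.* We use induction on $n$, and may assume $M\not\succeq0$. Then

$$K=Y^{1/2}(M+Y)^{-1}Y^{1/2}$$

has an eigenvalue greater than 1.

Replace $Y$ by $tY$, where $t_0<t\le1$ and $t_0=1-1/\|K\|$. Positive definiteness is preserved, and an eigenvalue $\xi$ of $K$ becomes $t\xi/(1-(1-t)\xi)$. Hence

$$t\frac{d}{dt}\operatorname{tr}K(t)=\operatorname{tr}K(t)-\operatorname{tr}K(t)^2.$$

The largest eigenvalue tends to infinity as $t\downarrow t_0$. So there is a largest $t$ with $\operatorname{tr}K(t)^2\ge\operatorname{tr}K(t)$, and at this value $\operatorname{tr}K(t)\le\operatorname{tr}K(1)$.

Write $K$ for this matrix. Some $v$ satisfies $(K^2)_{vv}\ge K_{vv}>0$. Deleting $v$ replaces $K$ by $K-Ke_ve_v^\top K/K_{vv}$, which lowers the trace by at least 1. Now apply the induction hypothesis. □

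### B. An equivalent electrical network

Given edge conductances $c_e>0$ and node masses $\mu_v\ge0$, write

$$\mathcal E(f)=\sum_{uv}c_{uv}(f_u-f_v)^2,\qquad\mu(f^2)=\sum_v\mu_vf_v^2,$$

where the first sum runs over edges. Define

$$\operatorname{cap}(v)=\min\{\mathcal E(f)+\mu(f^2):f_v=1\}.$$

Join each node $u$ with $\mu_u>0$ to a ground node by a *ground edge* of conductance $\mu_u$. Then $\operatorname{cap}(v)$ is the effective conductance from $v$ to the ground.

*Lemma 6.3:* Let $M\not\succeq0$ be a generic Z-matrix with a connected graph. There are conductances and masses on this graph such that:

- the form $\mathcal E(f)-\mu(f^2)$ has exactly $\nu(M)$ negative eigenvalues;
- $\tau(M)\le2\mu(V)$;
- $\operatorname{cap}(v)\le1$ for every $v$.

*Proof.* Minimize $\det(M+2Y)$ over diagonal $Y\ge0$ with $M+Y\succeq0$. For such $Y$ we have $M+2Y\succ0$, because a null vector would satisfy $Yf=0$ and $Mf=0$. The same observation applies to every principal submatrix.

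The minimum is attained. Take a minimizing sequence whose entries converge in $[0,\infty]$, and let $I$ index those that tend to infinity. The submatrices $(M+2Y)(I)$ converge to a positive definite matrix. The Schur complement on $I$ is then $2Y[I]$ plus a bounded matrix. The determinant would tend to infinity unless $I$ were empty.

At a minimizer, put $\Gamma=(M+2Y)^{-1}$. The derivative of the log-determinant in $y_v$ is $2\Gamma_{vv}>0$, and $Y\ne0$. Hence $M+Y$ is singular. Let $h>0$ be its null vector. The derivative of its smallest eigenvalue in $y_v$ is proportional to $h_v^2$.

If $y_v>0$, we may decrease $y_v$ and increase any other $y_u$ while keeping this eigenvalue zero. Optimality gives $\Gamma_{uu}/h_u^2\ge\Gamma_{vv}/h_v^2$. We can therefore scale $h$ so that $h_v^2\le\Gamma_{vv}$ for all $v$, with equality when $y_v>0$.

Put $c_{uv}=-M_{uv}h_uh_v$ and $\mu_v=y_vh_v^2$. Since $(M+Y)h=0$, the entrywise product $hf$ satisfies

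$$(hf)^\top(M+Y)(hf)=\mathcal E(f).$$

So $M$ corresponds to $\mathcal E(f)-\mu(f^2)$, and $M+2Y$ corresponds to $\mathcal E(f)+\mu(f^2)$. This proves the first claim and gives $\operatorname{cap}(v)=h_v^2/\Gamma_{vv}\le1$. Finally, Lemma 6.2 gives $\tau(M)\le\operatorname{tr}(2Y\Gamma)=2\mu(V)$. □

### C. Crossing routes force a large capacity

For nodes $u,v$ of positive mass, a *route* from $u$ to $v$ consists of a simple path from $u$ to $v$, possibly trivial, and the ground edge at $u$. Two routes *meet* if they share a node of $V$. Let $J=\lceil\log_2n\rceil$.

*Lemma 6.4:* Give the routes weights $x_P\ge0$ of total $X>0$, and let $F_e=\sum_{P\ni e}x_P$. Suppose that $\sum_{e\in P}F_e/c_e\le2$ whenever $x_P>0$. Put

$$\Lambda=\frac1X\sum_{P\text{ meets }Q}x_Px_Q,$$

where the sum is over ordered pairs. Then some node has $\operatorname{cap}(v)\ge\Lambda/(64(J+2))$.

*Proof.* Let $\Lambda_P$ be the total weight of the routes meeting $P$. Discard routes of weight zero. Then repeatedly discard a route with $\Lambda_P<\Lambda_0:=\Lambda/2$, updating the $\Lambda_P$ each time. Each such removal lowers the sum over meeting pairs by less than $x_P\Lambda$, so some routes survive. We work with these routes and keep the original numbers $F_e$.

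For each meeting pair, fix a common node $z(P,Q)=z(Q,P)$. For each $P$, take an interval $I_P$ of length $\Lambda_P$. Give each route $Q$ meeting $P$ a subinterval of length $x_Q$, ordered by the position of $z(P,Q)$ along $P$.

We construct a random walk to the ground. Choose a meeting pair $(P_0,P_{-1})$ with probability proportional to the product of the weights, and start at $z(P_0,P_{-1})$. For $j=0,\dots,J$, step $j$ is as follows.

1. Choose a uniform point in the subinterval of $I_{P_j}$ belonging to $P_{j-1}$.
2. Divide $I_{P_j}$ into $2^{J-j}$ equal parts. Choose a second uniform point in the part containing the first, and let $P_{j+1}$ be the route to which it belongs.
3. Walk along $P_j$ from $z(P_j,P_{j-1})$ to $z(P_j,P_{j+1})$.

In step $J+1$, follow $P_{J+1}$ to the ground.

By induction, every consecutive pair of routes has the same symmetric distribution as $(P_0,P_{-1})$. Given $P_j$, both points in step $j$ are uniform on $I_{P_j}$. Let $\pi(v)$ be the probability of starting at $v$. Let $g_j(e\mid v)$ be the conditional probability that step $j$ uses $e$.

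For $j\le J$, an edge of $P_j$ is used only if the chosen part contains in its interior the point separating the routes before that edge from those after it. Given $P_j$, this has probability at most $2^{j-J}$. Hence, for $0\le j\le J+1$,

$$\sum_v\pi(v)\sum_eg_j(e\mid v)\frac{F_e}{c_e}\le2^{1+j-J}.\tag{4}$$

Next we claim that, if $\pi(v)\ge1/(2n)$, then

$$g_j(e\mid v)\le2^{J+1-j}F_e/\Lambda_0.\tag{5}$$

For $j\ge1$, the route $P_j$ is drawn from a part of length at least $2^{j-1-J}\Lambda_0$, whatever the earlier history. This gives (5). For $j=0$, note that $\Lambda_P$ is at most the total surviving weight, so

$$\Pr(P_0=P)=\frac{x_P\Lambda_P}{\sum_Qx_Q\Lambda_Q}\le\frac{x_P}{\Lambda_0}.$$

Conditioning on $v$ multiplies this bound by at most $2n\le2^{J+1}$.

The expected signed traversals of the walk started at $v$ form a unit flow from $v$ to the ground. Its energy is at most

$$2\sum_{i\le j}\sum_e\frac{g_i(e\mid v)\,g_j(e\mid v)}{c_e}.$$

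Apply (5) to $g_j$, sum with weights $\pi(v)$ over the nodes with $\pi(v)\ge1/(2n)$, and apply (4) to $g_i$. The result is at most

$$\frac8{\Lambda_0}\sum_{0\le i\le j\le J+1}2^{i-j}\le\frac{16(J+2)}{\Lambda_0}.$$

These nodes have total probability at least $\frac12$. One of them therefore has a unit flow of energy at most $64(J+2)/\Lambda$. Thomson's principle completes the proof. □

### D. Many negative directions

*Lemma 6.5:* Consider a connected $K_r$-minor-free network with $\mu(V)>0$ and all capacities at most 1. The form $\mathcal E(f)-\mu(f^2)$ has at least $\mu(V)/(C_r\log_2(2n))$ negative eigenvalues.

*Proof.* Write $\bar\mu=\mu(V)$, and put

$$\varrho=\frac1{16C_0r},\qquad\zeta=\frac{\varrho^2}{16},\qquad b=\frac{3456\,c_r^2(J+2)}{\zeta^2}.$$

Introduce lengths $\ell_e$ for all edges, including ground edges, and variables $z_{uv}\ge0$ for ordered pairs of nodes of positive mass. Consider the convex program

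$$\min\ \sum_ec_e\ell_e^2+\frac1b\sum_{u,v}\mu_u\mu_vz_{uv}\tag{6}$$

subject to $\ell(P)+z_{uv}\ge1$ for every route $P$ from $u$ to $v$. Let $x_P\ge0$ be optimal multipliers, and define $X$, $F_e$ and $\Lambda$ as in Lemma 6.4. The optimality conditions give

$$F_e=2c_e\ell_e,\qquad\sum_{P:u\to v}x_P\le\frac{\mu_u\mu_v}b,\qquad\ell(P)\le1\ \text{ if }x_P>0.$$

In particular, $\ell\ge0$. The optimal value is $X-\sum_ec_e\ell_e^2\le X$.

*The optimal value is at most $\zeta\bar\mu$.* Suppose instead that $X>\z etaPLACEHOLDER$

Suppose instead that $X>\zeta\bar\mu$. Put $\pi=bX/\bar\mu^2\le1$ and $m=\lceil4c_r/\pi\rceil+1\le6c_r/\pi$. Sample nodes $u_1,\dots,u_m$ independently from $\mu/\bar\mu$.

For each $i<j$, independently choose at most one route from $u_i$ to $u_j$, choosing $P$ with probability $bx_P/(\mu_{u_i}\mu_{u_j})$. A given pair receives a route with probability $\pi$. Two disjoint pairs receive routes that meet with probability $b^2X\Lambda/\bar\mu^4$.

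Delete one route for each such meeting. Lemma 3.3 applies to what remains, so

$$\pi\binom m2-\frac{m^4}8\cdot\frac{b^2X\Lambda}{\bar\mu^4}\le c_rm.$$

The first term is at least $2c_rm$. Hence

$$\frac{b^2X\Lambda}{\bar\mu^4}\ge\frac{8c_r}{m^3}\ge\frac{\pi^3}{27c_r^2},$$

and so $\Lambda\ge b\zeta^2/(27c_r^2)=128(J+2)$. Since $\sum_{e\in P}F_e/c_e=2\ell(P)\le2$ whenever $x_P>0$, Lemma 6.4 gives a node of capacity at least 2. This is a contradiction.

*Construction of test vectors.* Let $d$ be the shortest-path metric on $V$ defined by $\ell$, without the ground edges. By Theorem 3.2, there is a partition into sets $U_i$ of diameter at most $\frac12$ such that the nodes whose $\varrho$-ball leaves their part have mass at most $\bar\mu/8$.

Call a part *heavy* if its mass exceeds $b$, and let $u$ be a node of positive mass in a heavy part. Either its ground edge has length at least $\frac14$, or $z_{uv}\ge\frac14$ for every $v$ of positive mass in that part. In both cases $u$ contributes at least $\mu_u/16$ to (6). The heavy parts thus have total mass at most $16\zeta\bar\mu\le\bar\mu/8$.

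For each other part, put

$$\chi_i(v)=\min\{1,\ d(v,V\setminus U_i)/\varrho\}.$$

These functions have disjoint supports. Each is $1/\varrho$-Lipschitz, and every edge meets at most two supports. Therefore

$$\sum_i\mu(\chi_i^2)\ge\tfrac34\bar\mu,\qquad\sum_i\mathcal E(\chi_i)\le\frac{2\zeta\bar\mu}{\varrho^2}=\tfrac18\bar\mu.$$

The indices with $\mu(\chi_i^2)>2\mathcal E(\chi_i)$ contribute at least $\bar\mu/2$ to the first sum. Each contributes at most $b$, so there are at least $\bar\mu/(2b)$ of them. Every nonzero combination $f=\sum_i\alpha_i\chi_i$ over these indices satisfies

$$\mathcal E(f)\le2\sum_i\alpha_i^2\mathcal E(\chi_i)<\mu(f^2).\qquad\square$$

*Proof of Proposition 6.1.* Both $\tau$ and $\nu$ are additive over components. Lemmas 6.3 and 6.5 thus give $\tau(M)\le C_r\log_2(2n)\,\nu(M)$.

It remains to show $\tau(M)\le(\mathrm{tw}+1)\nu(M)$, which we do by the usual induction on a rooted tree decomposition. Assume $M\not\succeq0$. Let $V_x$ be the set of nodes that occur only in bags of the subtree at $x$. Choose a deepest $x$ with $M[V_x]\not\succeq0$, and ground its bag $B_x$.

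The set $V_x\setminus B_x$ is the union of the sets $V_y$ over the children $y$ of $x$. These sets are pairwise nonadjacent and carry positive semidefinite submatrices. The remainder $V'=V\setminus(V_x\cup B_x)$ has no edge to $V_x$. Hence

$$\tau(M)\le\mathrm{tw}+1+\tau(M[V']),\qquad\nu(M)\ge1+\nu(M[V']),$$

and the induction is complete. □

## VII. Performance of Local Search

*Proof of Theorem 4.2.* Assume that $M$ is generic, and let $S$ be the output. For a feasible set $S'\ne S$, define its distance and its yield by

$$p(S')=|S\triangle S'|,\qquad\rho(S')=\frac{|S|-|S'|}{p(S')}\le1.$$

Suppose that $|S|>(1+\epsilon)\tau(M)$. Then an optimal set has yield at least $\epsilon/(2+\epsilon)\ge\epsilon/3$. We will find a feasible set of positive yield at distance at most $q$, contradicting termination.

Let $S'$ be feasible, with distance $p$ and yield $\rho$. Apply Theorem 5.1 to $M(S\cap S')$, with $A=S\setminus S'$ and $B=S'\setminus S$. We obtain a partition $S\triangle S'=P\cup Q$. By Proposition 6.1, each of $S\triangle P$ and $S\triangle Q$ can be made feasible by adding at most

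$$e=C\kappa p^{4/5}$$

nodes. Here $C$ depends only on $r$, and we take it large enough that $|P|,|Q|\le\frac23p+e$. Call the resulting feasible sets $S_P$ and $S_Q$. They satisfy

$$(|S|-|S_P|)+(|S|-|S_Q|)\ge\rho p-2e,$$

$$|S\triangle S_P|+|S\triangle S_Q|\le p+2e,$$

and each of the two distances is at most $\frac23p+2e$.

Take $q\ge(480C\kappa/\epsilon)^5$, and suppose $p>q$ and $\rho\ge\epsilon/6$. Then $e/p\le\epsilon/480$, so both new distances are at most $\frac34p$. One of the two sets differs from $S$ and has yield at least

$$\frac{\rho p-2e}{p+2e}\ge\rho-\frac{4e}p=\rho-4C\kappa p^{-1/5}.$$

Start from an optimal set, and repeat this step while the distance exceeds $q$. The distances decrease geometrically, so the total loss of yield is at most

$$4C\kappa q^{-1/5}\sum_{i\ge0}(3/4)^{i/5}\le\frac{72\epsilon}{480}<\frac\epsilon6.$$

The yield therefore stays at least $\epsilon/6$ throughout. The final set is an improving exchange of size at most $q$, a contradiction. □

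*Proof of Corollary 4.3.* Part 1 is Theorem 4.2 for $M=L-\theta I$.

For Part 2, distinct eigenvalues of principal submatrices of $L$ differ by at least some $\gamma=2^{-\mathrm{poly}}$, where the polynomial is in the input length. This follows from root separation [22], applied to products of two characteristic polynomials.

Bisect the interval $[0,\operatorname{tr}L+1]$ using Part 1. If the returned set has at most $(1+\epsilon)k$ nodes, keep it and raise the lower endpoint. Otherwise $\lambda_k^*$ is below the tested value, and we lower the upper endpoint. Initially we keep the empty set. Once the interval is shorter than $\gamma$, the kept set satisfies $\lambda(S)>\lambda_k^*-\gamma$, and hence $\lambda(S)\ge\lambda_k^*$.

For Part 3, put $\alpha=\epsilon^2/3$. Let $k'$ be the largest integer with $\lfloor(1+\alpha)k'\rfloor\le k$, and apply Part 2 with budget $k'$ and accuracy $\alpha$.

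The function $G(k)=\ln\lambda_k^*$ is nondecreasing. It varies by at most $3\ln n$, because $n^{-2}\le\lambda_k^*\le n$. An increment $G(j)-G(j-1)$ occurs in $G(k)-G(k')$ only when $j\le k<\lfloor(1+\alpha)j\rfloor$. The reciprocals of these $k$ sum to at most $\alpha$. Hence

$$\sum_k\frac{G(k)-G(k')}k\le3\alpha\ln n.$$

Take $\mathcal K=\{k:G(k)-G(k')>\epsilon\}$. Then $\sum_{k\in\mathcal K}1/k\le\epsilon\ln n$, and outside $\mathcal K$ we have $\lambda_{k'}^*\ge(1-\epsilon)\lambda_k^*$. □

## VIII. Conclusions

On weighted networks that exclude a fixed minor, every feasible grounding set more than a factor $1+\epsilon$ above the optimum admits an improving exchange of polylogarithmic size. This gives a quasi-polynomial approximation scheme with no loss in the eigenvalue, and a polynomial-time scheme for bounded treewidth.

The result is theoretical. The exponents are large, and we report no experiments. We have not obtained polynomial running time on all planar networks. The logarithm enters only through Proposition 6.1, since Theorem 5.1 does not depend on the size of the network. Whether exchanges of a size depending only on $r$ and $\epsilon$ always suffice remains open.
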